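\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\epsilon}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Deterministic evaluation of the multilinear extension, and
$k$-submodular maximization subject to a matroid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multilinear extension of a submodular or $k$-submodular function is normally estimated by random sampling. We show that randomness is unnecessary. For a product distribution whose nonzero coordinate probabilities are at least a constant, we construct a weighted list of $n^{\mathrm{poly}(1/\epsilon)}$ points that gives the mean of every $k$-submodular function with values in $[0,1]$ to within $\epsilon$. The list does not depend on the function. To our knowledge this is new even for $k=1$. We also give a deterministic rounding procedure for matroids that nearly preserves the multilinear value.

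Using these tools, we obtain deterministic polynomial-time algorithms for non-monotone $k$-submodular maximization under a matroid constraint. The ratio is $\frac12-\epsilon$ for $k=2$ and $\min\{\frac{k}{2k-1},\frac{60}{119}\}-\epsilon$ for $k\ge3$. It exceeds $\frac12$ for every $k\ge3$ and small $\epsilon$, and it is optimal, even among randomized algorithms, for $k=2$ and $k\ge60$. The previous ratios were $\frac13$ for deterministic algorithms and $0.48$ for randomized ones.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $E$ be a set of $n$ elements and let $[k]=\{1,\ldots,k\}$. A vector $\bp\in(k+1)^E:=\{0,1,\ldots,k\}^E$ gives a label to each element of its support $supp(\bp)=\{e:\bp(e)\ne0\}$. A function $f$ on such vectors is \emph{$k$-submodular}~\cite{HK} if
\[
f(\bp)+f(\bq)\ge f(\bp\sqcup\bq)+f(\bp\sqcap\bq)\qquad\text{for all }\bp,\bq .
\]
Here $\bp\sqcap\bq$ keeps the labels on which the two vectors agree, and $\bp\sqcup\bq$ keeps all their labels except on elements that receive two different ones. For $k=1$ this is ordinary submodularity.

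Without constraints, Ward and \v{Z}ivn\'y~\cite{WZ} proved that the greedy algorithm has ratio $\frac13$. Iwata et al.~\cite{ITY} obtained the randomized ratios $\frac12$ in general and $\frac{k}{2k-1}$ for monotone functions. Aggarwal~\cite{Agg} reached $\frac{k}{2k-1}-\e$ for non-monotone functions with $k\ge5$, again with randomization. Chen~\cite{Chen} showed that $\frac{k}{2k-1}+\e$ needs exponentially many queries. For $k=2$ the same holds for $\frac12+\e$ in the non-monotone case~\cite{FMV,WZ}. Oshima~\cite{Osh} derandomized the monotone result, but his deterministic ratio for non-monotone functions is $\frac{k}{3k-2}$.

Under a matroid constraint, Sakaue~\cite{Sak} proved the ratio $\frac12$ for monotone functions, and Sun et al.~\cite{Sun} proved $\frac13$ for non-monotone ones. Our starting point is the paper of Niu et al.~\cite{Niu}, whose deterministic threshold algorithm attains both ratios up to $\e$ with nearly linearly many queries. The non-monotone ratio has since been raised to $\sqrt2-1$ by Chen et al.~\cite{CCG}, to $0.4456$ for $k=2$ and $0.4541$ for $k\ge3$ by Aggarwal~\cite{Agg}, and to $0.48$ by Wang et al.~\cite{WWY}. Under a total size constraint, $\frac12$ is known~\cite{CCG}. All these improvements are randomized.

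A main source of randomness in this area is the multilinear extension~\cite{CCPV,ZHW}, the mean of $f$ under a product distribution. For $k=1$, deterministic algorithms have been designed to avoid evaluating it. They maintain a small distribution adapted to $f$~\cite{BF18}, use local search~\cite{BF24}, or replace the extension by a different one~\cite{BF25,CLSZ}. We show that the extension itself can be evaluated. Our results are as follows.

\begin{itemize}
\item If every nonzero coordinate probability is at least $\alpha$, the multilinear extension of a $k$-submodular function with values in $[0,M]$ can be computed within $\e M$ from $n^{\mathrm{poly}(1/\alpha,1/\e)}$ deterministic, non-adaptive queries (Theorem~\ref{thm:prg}). In other words, these functions have a pseudorandom generator with seed length $O(\log n)$ for fixed $\alpha$ and $\e$.
\item A point of a matroid polytope whose coordinates are multiples of a fixed power of $\frac12$ can be rounded deterministically, losing at most $\e M$ against its multilinear value (Theorem~\ref{thm:round}).
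\item Non-monotone $k$-submodular maximization under any matroid has a deterministic polynomial-time algorithm with ratio $\frac12-\e$ for $k=2$, and $\min\{\frac{k}{2k-1},\frac{60}{119}\}-\e$ for $k\ge3$ (Theorem~\ref{thm:main}). Thus for $k\ge60$ the approximation threshold is $\frac{k}{2k-1}$, with or without monotonicity, a matroid, or randomness.
\end{itemize}

The generator thresholds $n$ nearly orthogonal projections of a Gaussian vector of dimension $O(\log n)$. It is motivated by Slepian's inequality~\cite{Sle} in its supermodular form~\cite{MS}, and by the use of nearly orthogonal directions by Fischer et al.~\cite{FLN}. Two further steps are needed. Labels are not ordered, so Slepian's sign condition fails, and we replace it by diagonal dominance. Also, the Gaussian vector can produce $n^{\Theta(\log n)}$ outcomes, and we reduce this number by martingale couplings with a coarse lattice.

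The maximization algorithm borrows three ideas. Combining online linear optimization with an inequality that is linear in the unknown optimum follows Aggarwal~\cite{Agg}. A varying weight on the gap between the hybrid and the current solution appears in~\cite{CCG}, and for $k=2$ our label rule is the proportional rule of~\cite{WZ,CCG}. Running pipage rounding on a computable substitute for the extension follows Buchbinder and Feldman~\cite{BF25}.

Section~\ref{sec:pre} collects the facts we use. Section~\ref{sec:prg} presents the generator and the rounding, Section~\ref{sec:max} treats maximization, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

All objective functions are nonnegative and given by value oracles. We write $\bp\preceq\bq$ if $\bq$ agrees with $\bp$ on $supp(\bp)$, and $\bp|_S$ for the restriction of $\bp$ to $S$. For $e\notin supp(\bp)$ let $\Delta_{e,i}f(\bp)=f(\bp+i\one_e)-f(\bp)$. A vector $y\in\mathbb R^k$ is \emph{pairwise monotone} if $y_i+y_j\ge0$ whenever $i\ne j$.

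\begin{lemma}[\cite{WZ}]\label{lem:WZ}
If $f$ is $k$-submodular, then $\Delta_{e,i}f(\bp)$ is non-increasing in $\bp$, and $(\Delta_{e,i}f(\bp))_{i\in[k]}$ is pairwise monotone.
\end{lemma}

Let $z\in\mathbb R_{\ge0}^{E\times[k]}$ satisfy $|z_e|:=\sum_i z_{e,i}\le1$ for all $e$, and put $|z|=(|z_e|)_{e\in E}$. The \emph{multilinear extension} $F(z)$ is the mean of $f$ when each $e$ independently takes label $i$ with probability $z_{e,i}$, and the value $0$ otherwise. It is affine in each block $z_e$. Lemma~\ref{lem:WZ} gives the following facts on its domain.
\begin{itemize}
\item[(F1)] For $u\ge0$, the difference $F(z+u)-F(z)$ is non-increasing in $z$. In particular, $F$ is concave along $u$.
\item[(F2)] Call $v\in\mathbb R^k_{\ge0}$ \emph{balanced} if $2\max_i v_i\le\sum_i v_i$. If every block of $u$ is balanced, then $F(z+u)\ge F(z)$.
\end{itemize}
For (F2), note that if a pairwise monotone vector has an entry $-a<0$, then all its other entries are at least $a$.

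The next lemma is a consequence of the usual greedy bound.

\begin{lemma}\label{lem:robust}
Let $f$ be $k$-submodular with values in $[0,M]$. Take $\bs\in[k]^E$ and an order $e_1,\ldots,e_n$ of $E$. Put $\bs^j=\bs|_{\{e_1,\ldots,e_j\}}$ and $w_{e_j}=f(\bs^j)-f(\bs^{j-1})$.
\begin{itemize}
\item[(a)] We have $\sum_e|w_e|\le2M$, and for all $j$ and $\bq$,
\[
f(\bq)\ge f(\bs^j)-2\sum_{e:\,\bq(e)\ne\bs^j(e)}|w_e|.
\]
\item[(b)] If random vectors $\bp,\bq$ satisfy $\Pr[\bq(e)\ne\bp(e)\mid\bp]\le\lambda$ for every $e$, then $\Ex f(\bq)\ge\Ex f(\bp)-4\lambda M$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:WZ}, $f(\bs|_S)\ge f(\boldsymbol0)+w(S)$ for all $S$, with equality on prefixes. So the positive weights sum to at most $M-f(\boldsymbol0)$. Since $f(\bs)\ge0$, the negative weights sum to at least $-M$.

Let $A$ be the set where $\bq$ agrees with $\bs$, and let $B=supp(\bq)\setminus A$. Then $\bq\sqcap\bs=\bs|_A$ and $\bq\sqcup\bs=\bs|_{E\setminus B}$, so
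\[
f(\bq)\ge f(\bs|_A)+f(\bs|_{E\setminus B})-f(\bs)\ge f(\boldsymbol0)+w(A)-w(B).
\]
The right side equals $f(\bs^j)$ when $\bq=\bs^j$, and changing $\bq(e)$ changes it by at most $2|w_e|$. This proves (a). For (b), condition on $\bp$ and choose $\bs$ and the order so that $\bp$ is a prefix.
\end{proof}

Let $(E,\mathcal F)$ be a matroid without loops, given by an independence oracle, and let $P$ be the convex hull of its independent sets. Assuming $f(\boldsymbol0)=0$, we study
\begin{equation}\label{eq:problem}
OPT=\max\{f(\bp):supp(\bp)\in\mathcal F\}.
\end{equation}
We use these standard facts~\cite{Fuj,Sch}. Membership in $P$ and Euclidean projection onto $P$ take deterministic polynomial time. If $x\in P$, then $\{e:x_e\ge1/D\}$ is a union of $D$ independent sets, by Edmonds' covering theorem. Hence $f\le D\cdot OPT$ on vectors supported there. Finally, $F(z)\le OPT$ whenever $|z|\in P$~\cite{CCPV,ZHW}.

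\section{Evaluating the Multilinear Extension Deterministically}\label{sec:prg}

\subsection{The generator}

Fix small parameters $s,\delta,h\in(0,\frac12]$. Choose sets $A_e\subseteq[m]$, $e\in E$, of a common size $\ell$, with $|A_e\cap A_{e'}|\le\delta\ell$ for $e\ne e'$. One can take the graphs of $n$ words of length $\ell=O(\delta^{-1}\log n)$ over an alphabet of size $\lceil2/\delta\rceil$. By the Chernoff bound, a greedy search finds such words in time $2^{O(m)}\mathrm{poly}(n)$, where $m=O(\delta^{-2}\log n)$. Let $U$ be the matrix whose rows are the unit vectors $\one_{A_e}/\sqrt\ell$.

Each element $e$ has a finite set of \emph{cut points} on the real line. They are at least $6s$ apart and have absolute value at most $1/s-3s$. They divide the line into intervals, which we call the \emph{slots} of $e$. Let $d_e(t)$ be the distance from $t$ to the nearest cut point, or $\infty$ if there is none. Let $\rho$ be the symmetric triangular density on $[s,2s]$, so that $\rho\le2/s$ and $|\rho'|\le4/s^2$.

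\begin{algorithm}[ht]
\caption{The generator}\label{alg:gen}
\begin{algorithmic}[1]
\STATE Draw $g\sim N(0,I_m)$ and, independently, $\theta\sim\rho$.
\STATE Round each $g_i$ independently and without bias to an adjacent multiple $\hat g_i$ of $h$. Put $X=U\hat g$.
\STATE For each $e$, output the slot containing $X_e$ if $d_e(X_e)>\theta$, and output $\bot$ otherwise.
\end{algorithmic}
\end{algorithm}

The output distribution can be listed deterministically. Except with probability $\exp(-m/2)$ we have $\|\hat g\|_2\le3\sqrt m$, and this ball contains $(O(1)/h)^m$ lattice points. Each of them gives at most $n+1$ outputs as $\theta$ varies. The weights come from one-dimensional Gaussian integrals, which can be approximated efficiently. Cut points need only inverse-polynomial precision, because $\theta$ has bounded density. After enlarging $\ell$ if necessary, we get a weighted list of size $n^{\mathrm{poly}(1/\delta,1/h)}$ within any prescribed inverse-polynomial total variation distance.

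\subsection{Proof of the error bound as well as query complexity}

An \emph{assignment} $\pi$ gives each slot a value in $\{0,\ldots,k\}$, and gives $\bot$ the value $0$. Fix $\pi$ and a $k$-submodular $f$ with values in $[0,M]$. For $x\in\mathbb R^E$, let $\bp(x,\theta)$ be the result of applying Line~3 to $x$ and then applying $\pi$. Define
\[
\varphi(x)=\int\rho(\theta)f(\bp(x,\theta))\,d\theta .
\]
Let $Z\sim N(0,I_E)$. We compare $\Ex\varphi(U\hat g)$ with $\Ex\varphi(Z)$ in two steps.

\begin{claim}\label{cla:gauss}
We have $|\Ex\varphi(Ug)-\Ex\varphi(Z)|\le12\delta M/s^2$. Moreover, $|\varphi(cx)-\varphi(x)|\le(4M/s^2)\ln c$ for all $x$ and $c\ge1$.
\end{claim}

\begin{proof}
We first smooth $\varphi$. Let $\Lambda$ be a smooth distribution function whose density is supported in $[-\zeta,\zeta]$, with $\zeta<s/2$. Given $x$ and $\theta$, keep the value of the slot of each $e$ independently with probability $\Lambda(d_e(x_e)-\theta)$, and use $0$ otherwise. This probability is constant near cut points and near midpoints of slots. So the resulting function is smooth with bounded derivatives. It tends to $\varphi$ pointwise and boundedly as $\zeta\to0$. It suffices to prove the claim for this function, which we also call $\varphi$.

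Fix $x$, and let $H$ be the multilinear extension of the submodular set function obtained by fixing the values of the slots containing the $x_e$. Write $H_e$ and $H_{ee'}$ for its partial derivatives at $(\Lambda(d_e(x_e)-\theta))_{e\in E}$. Put
\[
\lambda_e=\Lambda'(d_e(x_e)-\theta),\qquad
J_{ee'}=-\int\rho\,H_{ee'}\lambda_e\lambda_{e'}\,d\theta\ge0\quad(e\ne e').
\]
Wherever $\rho\lambda_e\ne0$ we have $d_e'=\pm1$. Differentiating, and integrating by parts in $\theta$ for the last identity, we get
\begin{equation}\label{eq:hess}
\begin{gathered}
\partial_e\varphi=\pm\int\rho\,H_e\lambda_e\,d\theta,\qquad
|\partial_e\partial_{e'}\varphi|=J_{ee'},\\
\partial_e^2\varphi=-\int\rho\,H_e\,\partial_\theta\lambda_e\,d\theta
=\int\rho'H_e\lambda_e\,d\theta+\sum_{e'\ne e}J_{ee'}.
\end{gathered}
\end{equation}

Order the elements by decreasing $d_e(x_e)-\xi_e$, where the $\xi_e\sim\Lambda$ are independent, and let $w_e$ be the marginal gain of $e$ in this order. Then $\lambda_e$ is the density of $d_e(x_e)-\xi_e$ at $\theta$, and $H_e$ is the conditional mean of $w_e$ given that value. Lemma~\ref{lem:robust}(a) therefore gives
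\[
\sum_e\int|H_e|\lambda_e\,d\theta\le\Ex\sum_e|w_e|\le2M.
\]
Hence $\|\nabla\varphi\|_1\le4M/s$. Since $\partial_e\varphi=0$ when $|x_e|>1/s$, we obtain
\begin{equation}\label{eq:radial}
|\langle x,\nabla\varphi(x)\rangle|\le4M/s^2 .
\end{equation}
This proves the second assertion.

Now let $W=\sqrt t\,Ug+\sqrt{1-t}\,Z$, with $g$ and $Z$ independent. Its covariance matrix $\Sigma$ has unit diagonal, and its other entries lie in $[0,\delta]$. Let $J=\sum_{e\ne e'}\Ex J_{ee'}(W)$, summed over ordered pairs. Gaussian integration by parts, with (\ref{eq:hess}) and (\ref{eq:radial}), gives
\[
\frac{4M}{s^2}\ge\Ex\langle W,\nabla\varphi(W)\rangle
=\sum_{e,e'}\Sigma_{ee'}\,\Ex\,\partial_e\partial_{e'}\varphi(W)
\ge(1-\delta)J-\frac{8M}{s^2}.
\]
Thus $J\le24M/s^2$ for every $t$. A second Gaussian integration by parts yields
\[
\Big|\frac{d}{dt}\Ex\varphi(W)\Big|
=\frac12\Big|\sum_{e\ne e'}(UU^{\top})_{ee'}\,\Ex\,\partial_e\partial_{e'}\varphi(W)\Big|
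\le\frac{\delta J}{2}.
\]
Integrating over $t\in(0,1)$ proves the first assertion.
\end{proof}

\begin{claim}\label{cla:lattice}
We have
\[
|\Ex\varphi(U\hat g)-\Ex\varphi(Z)|\le\Big(\frac{12\delta+4h^2}{s^2}+\frac{16h}{s}\Big)M .
\]
\end{claim}

\begin{proof}
For fixed $x$, the vectors $\bp(x,\theta)$ form a chain, so they are prefixes of one $\bs$ in one order. For any $y$, the vectors $\bp(x,\theta)$ and $\bp(y,\theta)$ differ at $e$ with probability at most $(2/s)|x_e-y_e|$ over $\theta$. Indeed, if $x_e$ and $y_e$ share a slot, a difference requires $\theta$ to lie between $d_e(x_e)$ and $d_e(y_e)$. Otherwise it requires $\theta\le|x_e-y_e|$. So by Lemma~\ref{lem:robust}(a), every random vector $Y$ satisfies
\begin{equation}\label{eq:onesided}
\Ex\varphi(Y)\ge\varphi(x)-\frac{8M}{s}\max_e\Ex|Y_e-x_e| .
\end{equation}
The maximum stands outside the expectation, which is why $h$ need not depend on $n$.

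Given $g$, the coordinates of $\hat g-g$ are independent, centered and bounded by $h$. The rows of $U$ are unit vectors, so $\Ex[\,|(U\hat g-Ug)_e|\mid g]\le h$. By (\ref{eq:onesided}),
\[
\Ex\varphi(U\hat g)\ge\Ex\varphi(Ug)-8hM/s .
\]

For the other direction, given $(g,\hat g)$, draw independent signs $b_i$ with means $(\hat g_i-g_i)/h$. Given $g$ alone, these signs are independent and uniform. Put $g''_i=h\sqrt{\pi/2}\,b_i|g'_i|$, where $g'$ is a fresh standard Gaussian vector and $\pi$ here is the usual constant. Then $g''$ is Gaussian and independent of $g$. Hence $g+g''$ has the law of $cg$, with $c\ge1$ and $\ln c\le h^2$. Given $(g,\hat g)$, the coordinates of $g+g''-\hat g$ are independent and centered, with variance at most $2h^2$. By (\ref{eq:onesided}) and Claim~\ref{cla:gauss},
\[
\Ex\varphi(U\hat g)\le\Ex\varphi(c\,Ug)+\frac{16hM}{s}
\le\Ex\varphi(Ug)+\frac{4h^2M}{s^2}+\frac{16hM}{s}.
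\]
Combining both directions with Claim~\ref{cla:gauss} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:prg}
Let $\alpha,\e\in(0,\frac12]$. Suppose each element has a probability distribution on finitely many slots, each of probability at least $\alpha$. In deterministic time $n^{\mathrm{poly}(1/\alpha,1/\e)}$ one can list a distribution $\mathcal D$ on vectors $\omega$, where $\omega_e$ is a slot of $e$ or $\bot$, with the following property.

Let $k\ge1$, let $f$ be $k$-submodular with values in $[0,M]$, and let $\pi$ be any assignment. Let $z_{e,i}$ be the total probability of the slots of $e$ with value $i$. Then
\[
\Ex_{\omega\sim\mathcal D}f(\pi(\omega))\ge F(z)-\e M .
\]
If no element with two or more slots has the same nonzero value on all of them, then also
\[
\Ex_{\omega\sim\mathcal D}f(\pi(\omega))\le F(z)+\e M .
\]
\end{theorem}

\begin{proof}
Take $s=\alpha^2\e/32$, $\delta=\e s^2/48$ and $h=\e s/100$. Use as cut points the Gaussian quantiles that give the slots their prescribed probabilities. They are at least $\alpha$ apart and have absolute value at most $\alpha^{-1/2}$, so they are admissible. Let $\mathcal D$ list Algorithm~\ref{alg:gen} within total variation distance $\e/4$. The error in Claim~\ref{cla:lattice} is at most $\e M/2$. It remains to compare $\Ex\varphi(Z)$ with $F(z)$ within $\e M/4$.

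Fix $\theta$. The coordinates of $\bp(Z,\theta)$ are independent, with some distribution $z'\le z$. Each slot loses probability at most $2s$ to $\bot$. So we pass from $z$ to $z'$ by changing each coordinate with conditional probability at most $2s/\alpha$. Lemma~\ref{lem:robust}(b) gives $F(z')\ge F(z)-8sM/\alpha$.

For the upper bound, note that an element loses total probability at most $2s/\alpha$, and loses none if it has one slot. Suppose $e$ has several slots, none of value $0$. Then it has two different labels, and we split its lost probability equally between them. Doing this for all such $e$ gives a point $z''$, and $F(z'')\ge F(z')$ by (F2). In $z''$, all excess over $z$ lies on values in $\{0,\ldots,k\}$ that have probability at least $\alpha$. So we pass from $z''$ to $z$ with conditional change probability at most $2s/\alpha^2$. Lemma~\ref{lem:robust}(b) gives $F(z)\ge F(z'')-\e M/4$.
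\end{proof}

To evaluate $F$ at a given point, use one slot for each value of nonzero probability. Both bounds then apply. For example, a uniformly random set attains half the maximum of a symmetric submodular function in expectation~\cite{FMV}. So one fixed list of polynomially many sets contains a $(\frac12-\e)$-approximate maximizer of every such function.

\subsection{Deterministic rounding}

\begin{theorem}\label{thm:round}
Let $\psi:2^E\to[0,M]$ be submodular, with multilinear extension $H$. Let $D=2^b$, and let $x\in P$ with $Dx$ integral. A set $S\in\mathcal F$ with $\psi(S)\ge H(x)-\e M$ can be found in deterministic time $n^{\mathrm{poly}(b/\e)}$.
\end{theorem}

\begin{proof}
Use Algorithm~\ref{alg:gen} with the single cut point $-3s/2$, and let $\xi_e$ be the indicator of $X_e+3s/2>\theta$. By symmetry, $\xi_e$ is a fair bit. Since $U\ge0$, it is a non-decreasing function of the independent variables $\hat g_1,\ldots,\hat g_m,-\theta$. Take independent copies $\xi^1,\ldots,\xi^b$ and put $N_e=\sum_i2^{i-1}\xi^i_e$. For $c\in\{0,\ldots,D\}^E$ define
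\[
\hat H(c)=\Ex\,\psi(\{e:N_e\ge D-c_e\}).
\]

With fully independent bits, $\hat H(Dx)$ would equal $H(x)$. Replace the copies by independent bits one at a time. Given the other copies, each element is always present, always absent, or present exactly when $\xi^i_e=1$. So the objective is submodular in $\xi^i$, and Claim~\ref{cla:lattice} lets us replace $X$ by $Z$. Given $\theta$, the bits are then independent, with means within $s$ of $\frac12$. By Lemma~\ref{lem:robust}(b), making them fair changes the mean by $O(sM)$. Choosing $s,\delta,h$ polynomially small in $\e/b$ gives $\hat H(Dx)\ge H(x)-\e M/2$.

We round $c=Dx$ in stages $i=1,\ldots,b$, keeping $c\in DP$. At the start of stage $i$, all entries are multiples of $a=2^{i-1}$. Call $e$ \emph{odd} if $c_e/a$ is odd.

Suppose some tight rank constraint contains an odd element, and take a minimal such set. It contains two odd elements $e,e'$, because $D/a$ is even. Tight sets are closed under intersection, so none of them separates $e$ from $e'$. Put $v=a(\one_e-\one_{e'})$. If instead no tight set contains an odd element, put $v=a\one_e$ for any odd $e$. Every constraint that is not tight has slack at least $a$, so in both cases $c\pm v\in DP$. Such a $v$ can be found by trying all odd elements and pairs.

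We claim that
\begin{equation}\label{eq:convex}
\hat H(c+v)+\hat H(c-v)\ge2\hat H(c).
\end{equation}
First let $v=a\one_e$, and let $\Delta$ be the marginal gain of $e$ with respect to the other present elements. Since $e$ is odd, there is one event $\mathcal A$, determined by $\xi_e^{i+1},\ldots,\xi_e^b$, such that
\[
\hat H(c+v)-\hat H(c)=\Ex[\Delta(1-\xi^i_e)\one_{\mathcal A}],\qquad
\hat H(c)-\hat H(c-v)=\Ex[\Delta\,\xi^i_e\one_{\mathcal A}].
\]
Given the other copies, $\Delta$ is non-increasing in the variables of copy $i$. Harris' inequality~\cite{Har} says that a non-increasing and a non-decreasing function of independent variables have non-positive covariance. As $\xi^i_e$ is fair, (\ref{eq:convex}) follows. For $v=a(\one_e-\one_{e'})$, submodularity gives
\[
\hat H(c\pm v)+\hat H(c)\ge\hat H(c\pm a\one_e)+\hat H(c\mp a\one_{e'}).
\]
Adding these two inequalities and using the first case proves (\ref{eq:convex}).

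Move to the better of $c\pm v$. This reduces the number of odd elements, so there are at most $bn$ moves in all. We evaluate $\hat H$ within $\e M/(4bn)$ by listing, and thus lose at most $\e M/2$ in total. At the end $c=D\one_S$ with $S\in\mathcal F$, and $\hat H(c)=\psi(S)$.
\end{proof}

\section{Maximizing a $k$-submodular Function under a Matroid Constraint}\label{sec:max}

From now on $k\ge2$. We aim at the ratio $1/(1+C)$, where $C=1$ if $k=2$, and $C=\max\{1-\frac1k,\frac{59}{60}\}$ otherwise. We first describe the algorithm, then analyze it, and then derive two corollaries.

\subsection{Deterministic algorithm}

\paragraph{The label rule}
Let $y$ be pairwise monotone, sorted so that $y_1\ge\cdots\ge y_k$. If $y_2\le0$, let $p$ be the point mass on label $1$. Otherwise put $p_i=1-\tau/y_i$ for $y_i>\tau$, and $p_i=0$ for the other labels. Here $\tau\in(0,y_2)$ is chosen so that $\sum_ip_i=1$.

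With the convention $p_0=y_0=0$, define for $o\in\{0,\ldots,k\}$
\[
\ell_o(p)=(1-p_o)y_o+\sum_{i\in[k]\setminus\{o\}}(2p_i+p_o-1)^+\min_{j\in[k]\setminus\{i\}}y_j .
\]
This quantity will bound the loss at an element whose optimal value is $o$. For any probability vector, at most one coefficient in the sum is positive.

\begin{lemma}\label{lem:rule}
Let $\gamma=\langle p,y\rangle$. Then $\gamma\ge\frac34y_1$ and $\gamma-\ell_0(p)\ge(4\sqrt2-5)y_1$. For $o\in[k]$, we have $\ell_o(p)\le\gamma$ if $k=2$, and $\ell_o(p)\le\max\{1-\frac1k,\frac89\}\gamma$ if $k\ge3$.
\end{lemma}

\begin{proof}
If $y_2\le0$, then $\gamma=y_1\ge0$ and every $\ell_o(p)\le0$. Otherwise scale so that $y_1=1$. Then $p_1=1-\tau$ and $\gamma\ge1-\tau+\tau^2\ge\frac34$.

If $\tau\ge\frac12$, then $\ell_0(p)=0$. If $\tau<\frac12$, let $y^*$ be the smallest entry above $\tau$. Then
\[
\gamma-\ell_0(p)\ge1-\tau+(3\tau-1)y^*,\qquad \tau\le y^*\le\frac{\tau}{1-\tau}.
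\]
At the two endpoints, this bound equals $1-2\tau+3\tau^2\ge\frac23$ and $4p_1+2/p_1-5\ge4\sqrt2-5$. This proves the second assertion.

Next, $S:=\gamma/\tau=\sum_ip_i/(1-p_i)\ge k/(k-1)$ by convexity. For $k=2$ we have $\ell_o(p)=2\tau\le\gamma$. Let $k\ge3$ and $X=2p_1+p_2-1$. Only $i\in\{1,2\}$ can have a positive coefficient in $\ell_o(p)$. Also $(1-p_o)y_o\le\tau$ and $y_3\le\tau/(1-p_3)$. Hence
\[
\ell_o(p)/\tau\le1+X^+/(1-p_3),
\]
which settles the case $X\le0$.

Suppose $X>0$. The function $t^2/(1-t)$ lies above its tangents $3t-1$ and $(5t-1)/4$. Apply these to $p_1$ and $p_2$ respectively, and use $p_2\le\frac12$. This gives
\[
\frac89S\ge1+\frac43X+\frac89\cdot\frac{p_3^2}{1-p_3}.
\]
That suffices when $p_3\le\frac14$. If $\frac14<p_3\le\frac13$, then $X\le1-p_2-2p_3<\frac14$. The last term then exceeds $\frac2{27}>X/6$, so $\frac89S\ge1+\frac32X$, which again suffices.
\end{proof}

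Put $c_0=0.64$ and $c_1=\frac34(1+C)\ge1.48$. Since $4\sqrt2-5-\frac1{60}>c_0$ and $\gamma\le y_1$, the lemma gives
\begin{equation}\label{eq:rule}
\ell_o(p)\le C\gamma-c_0y_1\one[o=0],\qquad(1+C)\gamma\ge c_1y_1 .
\end{equation}

\paragraph{Parameters}
Let $L=\Theta(1/\e)$ be a sufficiently large power of two, and set
\[
\eta=1/L,\quad\kappa=1-\eta,\quad\beta=\eta^2,\quad\nu=\eta^4,\quad D=L^5,\quad T=2L^2 .
\]
For $j\in[L-1]$ let $t_j=j\eta$. Let $\mu_j=\frac54\eta^3$ if $t_j<\frac12$, and $\mu_j=\frac34\eta^3$ otherwise. Then
\begin{equation}\label{eq:mu}
\sum_j\mu_j\le\beta,\qquad(C+t_j)\mu_j\ge\eta\beta .
\end{equation}
Define
\[
K(t,a)=(1-t)(1-a)c_0+tc_1 .
\]
Let $\tilde p$ be obtained from $p$ by rounding its cumulative sums, in the sorted order, up to multiples of $\eta$. Each coordinate changes by at most $\eta$, and $|y_i|\le y_1$ for all $i$. Therefore
\begin{equation}\label{eq:tilde}
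\langle\tilde p,y\rangle\ge\gamma,\qquad\ell_o(\tilde p)\le\ell_o(p)+7\eta y_1 .
\end{equation}

\paragraph{Estimated marginal gains}
Give each element $D$ slots of equal probability. Let $\mathcal D$ be the list from Theorem~\ref{thm:prg} with accuracy $\eta^{11}/(D+1)$. The algorithm maintains an assignment $\pi$, and $z$ always denotes the corresponding fractional point. Slots with value $0$ are \emph{free}. The function
\[
G(\pi)=\Ex_{\omega\sim\mathcal D}f(\pi(\omega))
\]
can be computed exactly.

For each free slot of $e$, take $D$ times the change in $G$ caused by giving that slot label $i$. Let $y_{e,i}$ be the $(T+1)$-st largest of these numbers, and let $Y_e=\max_iy_{e,i}$. These values are recomputed whenever $\pi$ changes.

Algorithm~\ref{alg:run} receives a guess $x\in P$ for the support of an optimal solution. Elements with large $x_e$ are filled early, according to a fixed schedule. A greedy step accounts for the small remainders $x_e-\bar x_e$.

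\begin{algorithm}[ht]
\caption{One run with a guess $x\in P$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Make all slots free. Put $\bar x_e=\beta\lfloor x_e/\beta\rfloor$ and $m_e=m_e^0=0$ for all $e$.
\FOR{$j=1,\ldots,L-1$}
\STATE For each $e$, let $m_e^j$ be the least multiple of $\nu$ such that
$K(t_j,\bar x_e)(m_e^j-m_e^{j-1})\ge\eta\bar x_e(\kappa-m_e^j)$.
\WHILE{some $e$ has $m_e<m_e^j$}
\STATE \emph{Sweep.} For each such $e$ in turn, compute $\tilde p$ from the current $y_e$. Give each label $i$ to $L\tilde p_i$ free slots of $e$, and add $\nu$ to $m_e$.
\ENDWHILE
\STATE \emph{Greedy step.} Start with $B_j=\emptyset$. While possible, choose $e\notin B_j$ of largest current $Y_e$ such that $\bar x+\beta\one_{B_j\cup\{e\}}\in P$. Add it to $B_j$, and give a label attaining $Y_e$ to $\mu_jD$ free slots of $e$.
\ENDFOR
\RETURN $z$
\end{algorithmic}
\end{algorithm}

In Lines 5 and 7, label $i$ is given only to slots whose scaled change in $G$ is at least $y_{e,i}$. This is possible because at most $T$ slots are filled at once.

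\subsection{Proof of the approximation guarantee as well as query complexity}

Fix an optimal solution $\bo$ of (\ref{eq:problem}), and let $O=supp(\bo)$.

\begin{claim}\label{cla:feas}
Throughout the run, $|z|\in P$, $m_e\le\kappa$ and $|z_e|\le m_e+\beta$.
\end{claim}

\begin{proof}
The inequality in Line~3 holds for $m_e^j=\kappa$, so $m_e\le\kappa$. The bound on $|z_e|$ follows from (\ref{eq:mu}). Also $\bar x+\sum_j\mu_j\one_{B_j}\in P$ by convexity. So it suffices to prove $m_e^{L-1}\le a$, where $a=\bar x_e$. This is clear for $a\in\{0,1\}$.

Otherwise, Line~3 gives
\[
\kappa-m_e^j\ge(\kappa-m_e^{j-1})\exp\big(-\eta a/K(t_j,a)\big)-\nu .
\]
Put $u=-\ln(1-a)$ and $d=c_1-c_0$. Our constants satisfy $\ln(c_1/c_0)\le d$ and $1-c_0\le d/2$. Also $u-a\ge ua/2$. Hence $a(d+u)\le u(d+c_0a)$. Since $K$ increases with $t$,
\[
\sum_j\frac{\eta a}{K(t_j,a)}\le\int_0^1\frac{a\,dt}{K(t,a)}
=\frac{a(\ln(c_1/c_0)+u)}{d+c_0a}\le u .
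\]
Therefore $m_e^{L-1}\le\kappa a+L\nu\le a$, where the last step uses $a\ge\beta$.
\end{proof}

In particular, every element always has at least $(\eta-\beta)D\ge2T+1$ free slots. Consider any assignment that leaves a free slot at every element and labels only elements of $O$ and of the support of $|z|$. These elements are covered by $D+1$ independent sets. Applying Theorem~\ref{thm:prg} to the restriction of $f$ to them shows that
\begin{equation}\label{eq:GF}
|G-F|\le\eta^{11}OPT
\end{equation}
on every such assignment.

\begin{claim}\label{cla:oracle}
The following statements hold throughout the run.
\begin{itemize}
\item[(a)] Each $y_e$ is pairwise monotone and does not increase over time. Also $0\le Y_e\le Df_{\max}$, where $f_{\max}=\max_{e,i}f(i\one_e)\le OPT$.
\item[(b)] A filling that adds $v$ to $z_e$ increases $G$ by at least $\langle v,y_e\rangle$.
\item[(c)] Let $u\ge0$ be supported on $O$ and the support of $|z|$, with $z+u$ in the domain of $F$. Then $F(z+u)-F(z)\le\langle y,u\rangle+2\eta^6OPT$.
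\end{itemize}
\end{claim}

\begin{proof}
Giving label $i$ to a free slot $a$ of $e$ changes $G$ by
$\Ex[\one[\omega_e=a]\,\Delta_{e,i}f(\pi(\omega))]$.
This does not depend on the other slots of $e$, which proves (b). By Lemma~\ref{lem:WZ}, it is at most $f_{\max}$, it does not increase over time, and it is pairwise monotone in $i$. The set of free slots only shrinks, so $y_e$ does not increase. For $i\ne i'$, some free slot lies outside the top $T$ for both labels, so $y_{e,i}+y_{e,i'}\ge0$. This proves (a).

For (c), let each $e$ independently choose label $i$ with probability $u_{e,i}$, and put it on a free slot that attains $y_{e,i}$. The expected value of $F$ becomes $F(z+u/D)$. By diminishing returns, the expected increase of $G$ is at most $\langle y,u\rangle/D$. Now apply (\ref{eq:GF}), together with the inequality $F(z+u)-F(z)\le D(F(z+u/D)-F(z))$ from (F1).
\end{proof}

Index the fillings in Line~5 by $q$. Let $e(q)$ be the element and $j(q)$ the iteration of filling $q$. Let $\gamma_q=\nu\langle p,y_e\rangle$ and $W_q=\nu Y_e$, both taken just before it. Let $g_j$ be the sum of $\mu_jY_e$ over $e\in B_j$, each term taken when $e$ is chosen. Let $Y_e^j$ and $G^j$ be the values at the end of iteration $j$, and put $V=G^{L-1}$.

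By Claim~\ref{cla:oracle}(b) and (\ref{eq:tilde}), filling $q$ raises $G$ by at least $\gamma_q$, and greedy step $j$ raises it by at least $g_j$. In particular, $\sum_qW_q\le\frac43V\le2\,OPT$.

The run determines an affine function of $\chi\in\mathbb R^E$, which does not involve $\bo$:
\[
\Psi(\chi)=\eta\sum_{j,e}\chi_e(\kappa-m_e^j)Y_e^j
-\sum_qK(t_{j(q)},\chi_{e(q)})W_q-\sum_j(C+t_j)g_j .
\]

\begin{claim}\label{cla:cert}
We have $(1-O(\eta))OPT\le(1+C)V+\Psi(\one_O)$.
\end{claim}

\begin{proof}
Define the hybrid point $r$ by adding $\kappa-m_e$ to $z_{e,\bo(e)}$ for every $e\in O$. Initially $F(r)\ge\kappa\,OPT$, by (F1). At all times $|r_e|\le\kappa+\beta\le1-\eta/2$. Also $|r|/2\in P$, so $F(r)\le2F(r/2)\le2\,OPT$.

Greedy step $j$ adds to $r$ a vector $v\ge0$ with $|v_e|\le\mu_j$. For $\lambda=2\mu_j/\eta$, the point $r+v/\lambda$ lies in the domain. Concavity and nonnegativity give $F(r+v)\ge(1-\lambda)F(r)$. So all greedy steps together decrease $F(r)$ by at most $4\eta\,OPT$.

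Now consider a sweep from $(z,r)$ to $(z',r')$. Let $e$ be filled in it, and put $o=\bo(e)$. We build a block $u_e\ge0$ from the vectors $\tilde p$ and $y_e$ used for that filling.
\begin{itemize}
\item If $o\ne0$, put mass $\nu(1-\tilde p_o)$ on label $o$.
\item If $2\tilde p_i+\tilde p_o>1$ for some label $i\ne o$, add mass $\nu(2\tilde p_i+\tilde p_o-1)$ on a label $i'\ne i$ that minimizes $y_{e,i'}$.
\end{itemize}
All other blocks of $u$ are zero. Then $\langle y_e,u_e\rangle=\nu\ell_o(\tilde p)$. Since $|u_e|\le2\nu$, the point $r'+u$ lies in the domain.

The block $r'_e+u_e-r_e$ is $\nu\tilde p$ with coordinate $o$ deleted, plus the mass from the second item. That mass is exactly what makes the block balanced. So (F2) and (F1) give
\[
F(r)-F(r')\le F(r'+u)-F(r')\le F(z'+u)-F(z').
\]
By Claim~\ref{cla:oracle}(a,c), (\ref{eq:rule}) and (\ref{eq:tilde}), the right side is at most
\[
\sum_{q\text{ in the sweep}}\big(C\gamma_q-c_0W_q\one[e(q)\notin O]+7\eta W_q\big)+2\eta^6OPT .
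\]
There are at most $L^5$ sweeps, so all the error terms sum to $O(\eta)OPT$.

At the end of iteration $j$, Claim~\ref{cla:oracle}(c) and (\ref{eq:GF}) give
\[
F(r)\le G^j+\sum_{e\in O}(\kappa-m_e^j)Y_e^j+O(\eta)OPT .
\]
The bounds on the gains give
\[
\sum_{j(q)\le j}\gamma_q+\sum_{i\le j}g_i\le G^j\le V-\sum_{j(q)>j}\gamma_q-\sum_{i>j}g_i .
\]
Combining these with the losses above, we obtain for $j\in[L-1]$
\begin{align*}
(1-O(\eta))OPT\le{}&(1+C)\Big(V-\sum_{j(q)>j}\gamma_q-\sum_{i>j}g_i\Big)-C\sum_{i\le j}g_i\\
&+\sum_{e\in O}(\kappa-m_e^j)Y_e^j-c_0\sum_{j(q)\le j,\ e(q)\notin O}W_q .
\end{align*}
For $j=0$ we use instead $0\le(1+C)(V-\sum_q\gamma_q-\sum_ig_i)$. Average these $L$ inequalities. An iteration $i$ satisfies $i>j$ in a fraction $t_i$ of them. Since $(1+C)\gamma_q\ge c_1W_q$, the claim follows.
\end{proof}

\begin{claim}\label{cla:guess}
We have $\Psi(x)\le2\beta\,OPT$.
\end{claim}

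\begin{proof}
By Claim~\ref{cla:oracle}(a), the values $W_q$ for element $e$ in iteration $j$ sum to at least $(m_e^j-m_e^{j-1})Y_e^j$. So Line~3 implies
\[
\eta\sum_{j,e}\bar x_e(\kappa-m_e^j)Y_e^j\le\sum_qK(t_{j(q)},\bar x_{e(q)})W_q .
\]
Replacing $\bar x$ by $x$ on the right lowers it by at most $\beta\sum_qW_q\le2\beta\,OPT$.

The set $\{v\in[0,1]^E:\bar x+\beta v\in P\}$ is a matroid polytope. Indeed, it arises from the integral polymatroid $P/\beta$ by contracting an integral vector and intersecting with the unit cube~\cite{Fuj}. It contains $(x-\bar x)/\beta$. Line~7 is the greedy algorithm on this matroid, with nonnegative weights that never increase. Its $i$-th choice therefore has weight at least the $i$-th largest final weight in any independent set. Hence $g_j\ge(\mu_j/\beta)\langle x-\bar x,Y^j\rangle$. By (\ref{eq:mu}),
\[
\eta\sum_{j,e}(x_e-\bar x_e)(\kappa-m_e^j)Y_e^j\le\sum_j(C+t_j)g_j .
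\]
Adding the two estimates proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\e>0$, problem~(\ref{eq:problem}) has a deterministic algorithm with ratio $\frac12-\e$ if $k=2$, and $\min\{\frac{k}{2k-1},\frac{60}{119}\}-\e$ if $k\ge3$. It uses $\mathrm{poly}(k)\cdot n^{\mathrm{poly}(1/\e)}$ oracle calls and arithmetic operations.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:run} on guesses $x^1,\ldots,x^N\in P$. Let $x^1=0$, and obtain $x^{i+1}$ from $x^i$ by a projected gradient ascent step on the function $\Psi_i$ of run $i$. By Claim~\ref{cla:oracle}(a), each gradient has norm at most $2Df_{\max}\sqrt n$, and $P$ has diameter at most $\sqrt n$. For any sequence of affine functions, this method with the standard step size has average regret at most the product of those two bounds divided by $\sqrt N$~\cite{Zin}. For $N=(2nDL)^2$ we get
\[
\frac1N\sum_i\big(\Psi_i(\one_O)-\Psi_i(x^i)\big)\le\eta\,OPT .
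\]
By Claims~\ref{cla:cert} and~\ref{cla:guess} and (\ref{eq:GF}), the run with the largest $V$ returns a point $z$ with
\[
F(z)\ge\Big(\frac1{1+C}-O(\eta)\Big)OPT .
\]

It remains to round $z$. Discard the elements with $|z_e|=0$, so that $f\le D\cdot OPT$ on the rest. Let $R$ contain each $e$ independently with probability $|z_e|$. The function $f'(\bs)=\Ex f(\bs|_R)$ is $k$-submodular, and its multilinear extension at $(z_e/|z_e|)_e$ equals $F(z)$. The nonzero probabilities there are at least $1/D$. Without evaluating $f'$, Theorem~\ref{thm:prg} therefore gives a list that contains some $\bs$ with $f'(\bs)\ge F(z)-\eta\,OPT$.

For each $\bs$ in the list, apply Theorem~\ref{thm:round} to $\psi(S)=f(\bs|_S)$ and the point $|z|$, with accuracy $\eta/D$. The best resulting vector $\bs|_S$ is feasible and has value at least $F(z)-2\eta\,OPT$. All accuracies are polynomial in $\eta$, which gives the stated complexity.
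\end{proof}

\subsection{Two corollaries}

The unconstrained problem is the case of the free matroid, so the lower bounds of~\cite{Chen,FMV,WZ} apply to (\ref{eq:problem}). A total size constraint is a uniform matroid, and it also includes the unconstrained case.

\begin{corollary}
Under a matroid constraint, and also under a total size constraint, the supremum of the ratios attainable with polynomially many queries is $\frac12$ for $k=2$ and $\frac{k}{2k-1}$ for $k\ge60$. It is the same for deterministic and randomized algorithms.
\end{corollary}

\begin{corollary}
Without constraints, non-monotone $k$-submodular maximization with $k\ge3$ has a deterministic polynomial-time algorithm with ratio $\min\{\frac{k}{2k-1},\frac9{17}\}-\e$. This is optimal for $k\ge9$.
\end{corollary}

\begin{proof}
By pairwise monotonicity we may take $O=E$. Use $C=\max\{1-\frac1k,\frac89\}$ and the single guess $x=\one_E$. Feasibility is automatic, and (\ref{eq:mu}) still holds. Inequality (\ref{eq:rule}) is needed only for $o\ne0$, where Lemma~\ref{lem:rule} provides it. Since $\Psi(\one_O)=\Psi(x)$, Claims~\ref{cla:cert} and~\ref{cla:guess} give the ratio, and we round as before.
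\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that a fixed list of polynomially many points approximates the multilinear extension of every bounded $k$-submodular function, when the nonzero coordinate probabilities are bounded below by a constant. This leads to deterministic algorithms that attain the optimal ratio under a matroid constraint for $k=2$ and $k\ge60$.

Three questions remain. We do not determine the matroid threshold for $3\le k<60$, and we have not optimized the number $60$. Our running times have large exponents, so it is open whether these ratios can be reached deterministically with the nearly linear query complexity of~\cite{Niu}. Finally, Theorem~\ref{thm:prg} gives no polynomial bound when the coordinate probabilities tend to zero with $n$.

\end{document}
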